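# The number of random probes needed for solving convex minimax problems with general constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained convex minimax problems whose inner variables are accessible only through independent random probes. The functions are Lipschitz in the decision variable, and at every point near the decision set a probe comes within $\delta$ of the inner maximum with probability at least $\delta^\alpha$. We determine how many probes a first-order method needs for accuracy $\varepsilon$, uniformly in the dimension. For $\alpha>1$ the exact order is $\varepsilon^{-(\alpha+2)}$, so the method of Godonoaga and Balan, suitably tuned, is optimal up to a logarithm. For $\alpha\le1$ the order is $\varepsilon^{-3\alpha}$, up to a power of a logarithm, and it is attained by a method that reuses its probes. For $\alpha>2$ the lower estimate holds even if every probe discloses its function completely.

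**Mathematics subject classification:** 90C47, 90C34, 90C25, 90C15, 90C60.

**Keywords and phrases:** Minimax problems, semi-infinite programming, random search, subgradient, level-set bound, sample complexity, lower bounds.

Our subject is the problem

$$
\begin{cases}F(x)=\max\limits_{y\in Y_f}f(x,y)\to\min,\\ \Phi(x)=\max\limits_{y\in Y_\varphi}\varphi(x,y)\le0,\\ x\in X.\end{cases}\tag{1}
$$

Here $X$ is a compact convex subset of the unit ball of the Euclidean space $E^n$, and $Y_f,Y_\varphi$ are compact. The functions $f,\varphi$ are continuous, and they are convex and 1-Lipschitz in $x\in E^n$. The problem is assumed feasible, with optimal value $F^*$. No Slater condition is imposed. A point $x\in X$ is an *$\varepsilon$-solution* if $F(x)\le F^*+\varepsilon$ and $\Phi(x)\le\varepsilon$.

As in [1], the sets $Y_f,Y_\varphi$ are explored by independent *probes* $(\xi,\psi)$, whose components have laws $P_f,P_\varphi$. Fix $\alpha>0$ and $\varepsilon^*\in(0,1]$, and let $V(X,\varepsilon^*)$ be the $\varepsilon^*$-neighbourhood of $X$. We assume that for all $x\in V(X,\varepsilon^*)$ and $\delta\in(0,1]$

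$$
P_f\{f(x,\xi)\ge F(x)-\delta\}\ge\delta^\alpha,\qquad P_\varphi\{\varphi(x,\psi)\ge\Phi(x)-\delta\}\ge\delta^\alpha.\tag{2}
$$

The hypotheses of [1] give such inequalities near $X$, with an unspecified positive function in place of $\delta^\alpha$. Under (2), the best of $m$ probes misses $F(x)$ in expectation by at most

$$
\int_0^\infty e^{-m\delta^\alpha}d\delta=\Gamma(1+1/\alpha)\,m^{-1/\alpha}.\tag{3}
$$

**Definition 1.** A *method* knows $X$, draws probes and makes *calls*. A call returns the value and a subgradient of $f(\cdot,\xi)$ or $\varphi(\cdot,\psi)$, for an already drawn probe, at a chosen point of $V(X,\varepsilon^*)$. Memory, computation and randomization are unrestricted. By $N_\alpha(\varepsilon)$ we denote the least $N$ for which there is a finite $Q$ such that, in every dimension, some method with at most $N$ probes and $Q$ calls finds an $\varepsilon$-solution of every problem (1), (2) with probability at least $2/3$.

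One inner maximization costs about $\varepsilon^{-\alpha}$ probes, and subgradient descent takes $\varepsilon^{-2}$ steps. Must these costs be multiplied, or can probes be stored and used again? Theorems 1 and 2 show that the answer changes at $\alpha=1$. For all small $\varepsilon$,

$$
\begin{aligned}
c\,\varepsilon^{-(\alpha+2)}&\le N_\alpha(\varepsilon)\le C\varepsilon^{-(\alpha+2)},&&\alpha>1,\\
c\,\varepsilon^{-3\alpha}\ln^{-7\alpha}(1/\varepsilon)&\le N_\alpha(\varepsilon)\le C\varepsilon^{-3\alpha},&&0<\alpha\le1.
\end{aligned}\tag{4}
$$

Throughout, $c,C$ are positive constants that depend only on $\alpha$, and "small" means below a threshold that depends only on $\alpha$ and $\varepsilon^*$.

## 1 Method description

We first describe two methods for the problem without the constraint $\Phi\le0$. The constraint is restored in the proof of Theorem 1.

Method A is the scheme of [1, 2] with one probe per iteration and without normalization of the subgradient. Take $x^1\in X$, $\rho=\varepsilon^{\alpha+1}$ and $N=\lceil\varepsilon^{-(\alpha+2)}\rceil$.

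**(A1)** At iteration $k$ a probe $\xi_k$ is drawn. The *record* $y^k$ is whichever of $y^{k-1},\xi_k$ gives the larger value of $f(x^k,\cdot)$, with $y^1=\xi_1$.

**(A2)** With $g^k\in\partial_xf(x^k,y^k)$, the point $x^{k+1}$ is the projection of $x^k-\rho g^k$ on $X$.

**(A3)** The output is the mean of $x^1,\dots,x^N$.

Method B draws a few batches and solves an auxiliary problem on each. Take $x^0\in X$ and $T=\lfloor\log_2(1/\varepsilon)\rfloor$, and put $\lambda_k=8^k\varepsilon$, $\mu_k=2^{-k}\varepsilon$ for $k=0,\dots,T$.

**(B1)** At iteration $k$, a batch of $m_k=\lceil(\Gamma(1+1/\alpha)/(\mu_k^2\lambda_k))^\alpha\rceil$ new probes is drawn. Let $\hat f_k$ be the maximum of the corresponding functions $f(\cdot,\xi)$.

**(B2)** The point $x^{k+1}$ minimizes $\hat f_k(x)+\frac{\lambda_k}2\|x-x^k\|^2$ over $X$ to within $\mu_k$ in value.

**(B3)** The output is $x^{T+1}$.

The subgradient method carries out (B2) with a number of calls polynomial in $1/\varepsilon$ and independent of $n$.

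The point $x^{k+1}$ depends on the batch, so (3) says nothing about the accuracy of $\hat f_k$ there. The next lemma overcomes this. It finds nonrandom points at which an accurate value forces an accurate subgradient.

**Lemma 1.** *Let $\lambda,\mu>0$, $\lambda\mu\le1$, $\bar x\in X$ and $H(x)=\frac\lambda2\|x-\bar x\|^2$. Let $\hat f\le F$ be a random convex 1-Lipschitz function with $\mathsf E[F(u)-\hat f(u)]\le\mu^2\lambda$ for every $u$ within distance $\mu$ of $X$. Then there are a nonrandom point $z\in X$ and a random variable $\Theta\ge0$ with $\mathsf E\Theta\le4\mu$ such that, for all $x\in X$,*

$$
F(z)\le F(x)+H(x)+\mu/2,\tag{5}
$$

$$
\hat f(x)+H(x)\ge F(z)+H(z)+\tfrac\lambda4\|x-z\|^2-\Theta.\tag{6}
$$

*Proof.* The function $F_\mu(x)=\max_h\{F(x+h)-\|h\|^2/(2\mu)\}$ is convex, and $F\le F_\mu\le F+\mu/2$. Let $z$ minimize $F_\mu+H$ on $X$. Then (5) holds, and some $a\in\partial F_\mu(z)$ satisfies

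$$
\langle a+\nabla H(z),x-z\rangle\ge0,\qquad x\in X.\tag{7}
$$

The maximum defining $F_\mu$ may be restricted to $\|h\|\le2\mu$. By the formula for the subdifferential of a maximum, $a$ is a finite convex combination $\sum\pi_ia_i$. Here $a_i\in\partial F(u_i)$, $u_i=z+h_i$, and each $h_i$ is a maximizer for $F_\mu(z)$. Maximality gives

$$
F(u_i+s)\le F(u_i)+\langle h_i/\mu,s\rangle+\|s\|^2/(2\mu),\qquad s\in E^n.\tag{8}
$$

Hence $a_i=h_i/\mu$ and $\|h_i\|\le\mu$. Also $F(u_i)\ge F_\mu(z)\ge F(z)$.

Let $e_i=F(u_i)-\hat f(u_i)$ and $b_i\in\partial\hat f(u_i)$. The left side of (8) is at least $\hat f(u_i)+\langle b_i,s\rangle$. Taking $s=\mu(b_i-a_i)$, we get $\|b_i-a_i\|^2\le2e_i/\mu$. Thus $b=\sum\pi_ib_i$ and $e=\sum\pi_ie_i$ satisfy $\|b-a\|^2\le2e/\mu$.

Averaging the subgradient inequalities at the points $u_i$ gives

$$
\hat f(x)\ge F(z)-e-\mu+\langle b,x-z\rangle.
$$

Add $H(x)$, and use (7) together with $\langle b-a,x-z\rangle\ge-\|b-a\|^2/\lambda-\frac\lambda4\|x-z\|^2$. This yields (6) with $\Theta=\mu+e+2e/(\mu\lambda)$. The $u_i$ and $\pi_i$ are nonrandom, so $\mathsf Ee\le\mu^2\lambda$ and $\mathsf E\Theta\le4\mu$. $\square$

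The record scheme is due to Ermol'ev and Gaivoronskii [2]. Godonoaga and Balan [1] combine it with Polyak's switching rule [3] and study almost sure convergence, without a rate. Condition (2) is a uniform level-set bound of the kind used in [4, 5]. There it is applied to the scenario approach [6], and leads to sample sizes that grow like $n\varepsilon^{-\alpha}$. Subgradient methods that sample the maximum at each step are analysed in [7, 8]. An estimate of product type for Method A is therefore to be expected, and the new upper estimate is the one for Method B. The function $F_\mu$ is the sup-convolution of Lasry and Lions [9], and geometrically growing regularization is the localization device of [10].

**Theorem 1.** *For every $\alpha>0$ and all small $\varepsilon$,*

$$
N_\alpha(\varepsilon)\le C\varepsilon^{-\min\{\alpha+2,\,3\alpha\}}.
$$

*The number of calls can be taken polynomial in $1/\varepsilon$.*

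*Proof.* In the first two stages the constraint is absent. We show that each method has an output $\hat x$, and a set of probes with maximum function $\hat f$, for which

$$
\mathsf EF(\hat x)-F^*\le200\varepsilon,\qquad F^*-\mathsf E\min_X\hat f\le7\varepsilon.\tag{9}
$$

*Stage 1. Method A.* Put $e_k=F(x^k)-f(x^k,y^k)$ and $p=\varepsilon^\alpha$. Almost surely $e_1\le1$ and $e_k\le e_{k-1}+2\rho$. Given the past, $e_k\le\varepsilon$ with probability at least $p$. Therefore

$$
\mathsf E(e_k-\varepsilon)_+\le(1-p)\big(\mathsf E(e_{k-1}-\varepsilon)_++2\rho\big).
$$

It follows that

$$
\frac1N\sum_k\mathsf Ee_k\le\varepsilon+\frac{2\rho}p+\frac1{Np}\le4\varepsilon.
$$

For every $u\in X$, expanding $\|x^{k+1}-u\|^2$ and summing gives

$$
\frac1N\sum_k\big[f(x^k,y^k)-f(u,y^k)\big]\le\frac2{\rho N}+\frac\rho2\le3\varepsilon.
$$

With $\hat f=\max_kf(\cdot,\xi_k)$ we obtain $\mathsf E[F(\hat x)-\min_X\hat f]\le7\varepsilon$. Since $\min_X\hat f\le F^*\le F(\hat x)$, (9) follows.

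*Stage 2. Method B.* We have $\lambda_k\mu_k=4^k\varepsilon^2\le1$ and $\mu_k<\varepsilon^*$. By (3), Lemma 1 applies at iteration $k$, conditionally on the earlier batches. Let $z^k$ be the point it supplies. Since $\hat f_k(z^k)\le F(z^k)$, step (B2) and (6) give

$$
\lambda_k\,\mathsf E\|x^{k+1}-z^k\|^2\le20\mu_k.\tag{10}
$$

Apply (5) with $x$ optimal when $k=0$, and with $x=z^{k-1}$ when $k\ge1$. By (10),

$$
F(z^0)\le F^*+2\varepsilon+\mu_0/2,\qquad \mathsf EF(z^k)\le\mathsf EF(z^{k-1})+80\mu_{k-1}+\mu_k/2.
$$

So $\mathsf EF(z^T)\le F^*+163\varepsilon$. Also $\mathsf E\|x^{T+1}-z^T\|\le\sqrt{20}\,4^{-T}\le18\varepsilon$, which proves the first part of (9).

For $k=0$ we have $0\le H\le2\varepsilon$ on $X$, and (6) gives $\mathsf E\min_X\hat f_0\ge F^*-6\varepsilon$. This is the second part. Finally $\mu_k^2\lambda_k=2^k\varepsilon^3$, so $\sum_km_k\le C\varepsilon^{-3\alpha}$.

*Stage 3. The constraint.* For real $t$, the family $\max\{f(x,\xi)-t,\varphi(x,\psi)\}$ has maximum function $G_t=\max\{F-t,\Phi\}$ and satisfies (2). Put $v(t)=\min_XG_t$. Let $\hat v(t)\le v(t)$ be the same quantity for a sample of the size required in the second part of (9). Both functions are nonincreasing and 1-Lipschitz, and $v(F^*)\le0$.

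We find $\hat t$ with $0<\hat v(\hat t)\le2\varepsilon$ as follows. If $s$ is the sample maximum of $f$ at some point of $X$, then $\hat v(s-3)\ge1$ and $\hat v(s+2)\le0$. Evaluate $\hat v$ to accuracy $\varepsilon/4$ on a grid of step $\varepsilon/4$ in this interval, and take a point with computed value in $[\varepsilon/2,3\varepsilon/2]$. This takes polynomially many calls. Since $\hat v(\hat t)>0$, we have $\hat t<F^*$.

Let $t_0$ satisfy $v(t_0)=72\varepsilon$. By (9) and Markov's inequality, $\hat v(t_0)>2\varepsilon$ with probability at least $0.9$. In that case $\hat t>t_0$, so $v(\hat t)\le72\varepsilon$.

Now minimize $G_{\hat t}$ by Method A or B with new probes. With total probability at least $0.8$ the output satisfies $G_{\hat t}(\hat x)\le2072\varepsilon$, and is then a $2072\varepsilon$-solution. It remains to rescale $\varepsilon$. $\square$

**Remark 1.** The original method of [1] keeps one record for $f$ and one for $\varphi$. It takes a normalized subgradient step for $\varphi$ if the record value of $\varphi$ exceeds a tolerance, and for $f$ otherwise. It needs at most a logarithmic factor more probes than Method A.

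Indeed, take $w=\lceil C\varepsilon^{-\alpha}\ln(1/\varepsilon)\rceil$, step $\rho=\varepsilon/w$, tolerance $\varepsilon$, and $N=w+\lceil4w/\varepsilon^2\rceil+1$ iterations with one probe each. With probability at least $1-2Ne^{-w\varepsilon^\alpha}\ge2/3$, every $w$ consecutive iterations contain an $\varepsilon$-accurate probe for each function. Both record values are then $3\varepsilon$-accurate for $k\ge w$.

Unless the record values are at most $F^*+\varepsilon$ and $\varepsilon$ respectively, a step reduces the squared distance to a solution by at least $\rho\varepsilon$. This cannot happen at all iterations $k\ge w$. Hence, among those iterates that meet the tolerance, the one with the smallest record value of $f$ is a $4\varepsilon$-solution.

## 2 Lower estimates

In this section $X$ is the unit ball and $\varphi\equiv0$. The set $Y_f$ is finite, and (2) will hold on the whole space. Put $\Delta=20\varepsilon$ and $\eta_i=2^{-i-3}$.

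For a number of probes $N\ge\Delta^{-\alpha}$, let $I\ge1$ be the least integer with $N(2^{-I}\Delta)^\alpha\le1/20$. Put $p_i=2(2^{1-i}\Delta)^\alpha$. Then

$$
2^I\le C\Delta N^{1/\alpha},\qquad Np_i>1/10\quad(1\le i\le I).\tag{11}
$$

**Definition 2.** A *configuration* in a Euclidean space consists of a point $x^*$, a nonempty compact convex set $D$, and vectors $a_{ij}$ $(1\le i\le I,\ 1\le j\le M_i)$. The set $Z=\operatorname{conv}(\{x^*\}\cup D)$ must lie in the unit ball, and for all $d\in D$ we require

$$
\|a_{ij}\|^2\le\frac{\eta_i}{\Delta^2},\quad\langle a_{ij},x^*\rangle=1,\quad\langle a_{ij},d\rangle\ge-\eta_i,\quad\frac1{M_i}\sum_j\langle a_{ij},d\rangle\le2\eta_i.\tag{12}
$$

The point $x^*$ will be a solution, and $D$ will contain the false solutions that a sample suggests. Put $\ell_{ij}(u)=\Delta(1-\eta_i-\langle a_{ij},u\rangle)$ and define

$$
f_0(x)=\operatorname{dist}(x,Z),\qquad h_{ij}(x)=\tfrac12\min_{u\in Z}\Big[\ell_{ij}(u)+\sqrt{\Delta^2+\|x-u\|^2}-\Delta\Big],
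$$

$$
f_{ij}=\max\{f_0,h_{ij}\}.
$$

These functions are convex and 1-Lipschitz.

**Lemma 2.** *For $y=0$ and $y=(i,j)$, let $\tilde f_y$ be convex and 1-Lipschitz with $f_y-\omega\le\tilde f_y\le f_y$, where $\omega=\Delta\eta_I/2$. Let $F=\max_y\tilde f_y$. Let a probe give $\tilde f_{ij}$ with probability $p_i/M_i$, the function $F$ itself with probability $(2^{-I}\Delta)^\alpha$, and $\tilde f_0$ otherwise. For small $\varepsilon$ the following hold.*

*(a) Condition (2) holds at every point, and $F(x^*)\le0$.*

*(b) If the projection of $x$ on $Z$ can be written as $\beta x^*+(1-\beta)d$ with $d\in D$ and $0\le\beta\le1/2$, then $F(x)>\varepsilon+\Delta/100$.*

*Proof.* For small $\varepsilon$ the specified probabilities sum to less than 1. Fix $x$. Let $\bar u=\beta x^*+(1-\beta)d$ be its projection on $Z$, with $\beta\in[0,1]$. Put $r=f_0(x)$ and $A=\sqrt{\Delta^2+r^2}$.

By (12), $\ell_{ij}(\bar u)\le\Delta(1-\beta)$. Hence

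$$
h_{ij}(x)\le B:=\tfrac12[\Delta(1-\beta)+A-\Delta]\le\tfrac12(\Delta+r).\tag{13}
$$

If $r\ge\Delta$, all the $f_y(x)$ therefore equal $r$.

Suppose $r<\Delta$. For $u\in Z$ and $s=\|u-\bar u\|$, we have $\|x-u\|^2\ge r^2+s^2$ and $\ell_{ij}(u)\ge\ell_{ij}(\bar u)-s\sqrt{\eta_i}$. Moreover

$$
\min_{s\ge0}\big[\sqrt{A^2+s^2}-s\sqrt{\eta_i}\big]=A\sqrt{1-\eta_i}\ge A-\sqrt2\,\Delta\eta_i.
$$

By (12), the mean of $\ell_{ij}(\bar u)$ over $j$ is at least $\Delta(1-\beta-3\eta_i)$. Thus

$$
\frac1{M_i}\sum_jh_{ij}(x)\ge B-\tfrac94\Delta\eta_i.\tag{14}
$$

In both cases, the mean over $j$ of the nonnegative gaps $F(x)-\tilde f_{ij}(x)$ is at most $\frac94\Delta\eta_i+\omega\le2^{-i-1}\Delta$. At least half of these gaps are then at most $2^{-i}\Delta$. By the choice of $p_i$, this proves (2) for $2^{-i}\Delta\le\delta\le2^{1-i}\Delta$.

For $\delta\le2^{-I}\Delta$ the probe giving $F$ suffices. For $\delta\ge\Delta$, note that (13) bounds every gap by $\Delta/2+\omega\le\Delta$. At $x=x^*$ we may take $\beta=1$, so $r=B=0$. This proves (a).

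If $\beta\le1/2$, then either $r\ge\Delta$ or (14) applies with $i=1$. Either way $F(x)\ge(\frac14-\frac9{64}-\frac1{32})\Delta>0.06\Delta$, which proves (b). $\square$

To hide $x^*$, we shall make $Z$ invariant under orthogonal projection on every subspace that a sample can disclose. The set $D$ must then contain all iterated projections of $x^*$. The difficulty is that (12) requires an undrawn vector $a_{ij}$ to be almost orthogonal to all of them. The next lemma makes these inner products exponentially small in a parameter $m$, at only a polynomial cost in the norms.

**Lemma 3.** *Let $M\ge K\ge1$ and $m\ge1$ be integers, and let $\eta=4m2^{-m}$. There is a Euclidean space with a basis $e_{jl}$ $(j\le M,\ l\le m)$ and vectors $x^*,a_1,\dots,a_M$ with the properties below. Here $P_J$ is the orthogonal projection on $L_J=\operatorname{span}\{e_{jl}:j\in J,\ l\le m\}$, and $\|g\|_1$ is the sum of the moduli of the coordinates of $g$.*

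*(a) We have $\|e_{jl}\|\le2$ and $\|g\|_1\le\sqrt{Mm}\,\|g\|$. If $|J|\le K$ and $j\notin J$, then $\|P_Je_{jl}\|_1\le1/4$.*

*(b) We have $a_j\in L_{\{j\}}$, $\langle a_j,x^*\rangle=1$ and $\|a_j\|\,\|x^*\|\le5m^2\sqrt K$. The norm $\|a_j\|$ does not depend on $j$.*

*(c) Let $d=P_{J_s}\cdots P_{J_1}x^*$, where $s\ge1$ and each set has at most $K$ elements. Then $|\langle a_j,d\rangle|\le\eta$ for $j\notin J_s$. For $j\in J_s$, either the same inequality holds or $\langle a_j,d\rangle=1$.*

*Proof.* For $0<t\le1/(4K)$, let $E_t$ be $\mathbb R^M$ with the inner product

$$
\langle u,v\rangle_t=\sum_ju_jv_j+t\Big(\sum_ju_j\Big)\Big(\sum_jv_j\Big)
$$

and the standard basis $e_j$. The vector $w_t=(1+Mt)^{-1}\sum_je_j$ satisfies $\langle e_j,w_t\rangle_t=1$ and $\|w_t\|_t^2\le1/t$.

The projection on the span of $e_j$, $j\in J$, has zero coordinates outside $J$. Equating inner products with $e_j$ shows that, for $j\in J$,

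$$
(P_Ju)_j=u_j+\frac t{1+|J|t}\sum_{k\notin J}u_k,\qquad(P_Jw_t)_j=\frac1{1+|J|t}.\tag{15}
$$

Fix $J_1,\dots,J_s$ and let $u(t)=P_{J_s}\cdots P_{J_1}w_t$. Formulas (15) extend $u(t)$ to a rational function of a complex variable $t$, without poles in the disc $|t|\le1/(2K)$.

In this disc $\big||J|t/(1+|J|t)\big|\le1$, so none of the maps (15) increases the $\ell_1$-norm. The first projection of $w_t$ has $\ell_1$-norm at most $2K$. Therefore $R(t)=t\sum_ju_j(t)$ satisfies $R(0)=0$ and $|R|\le1$ in the disc. By Cauchy's estimates,

$$
R(t)=\sum_{k\ge1}R_kt^k,\qquad|R_k|\le(2K)^k.\tag{16}
$$

For positive $t$ and $j\notin J_s$, we have $\langle e_j,u(t)\rangle_t=R(t)$.

We now combine $m$ such spaces so that the first terms of (16) cancel. Put $t_l=l^2/(4Km^2)$ for $l=1,\dots,m$. The Lagrange weights for extrapolation from these nodes to zero are

$$
\nu_l=\prod_{k\ne l}\frac{k^2}{k^2-l^2}=\frac{2(-1)^{l-1}(m!)^2}{(m-l)!\,(m+l)!}.
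$$

They satisfy $|\nu_l|\le2$, $\sum\nu_l=1$, and $\sum\nu_lt_l^k=0$ for $1\le k<m$.

Take the orthogonal sum of $E_{t_1},\dots,E_{t_m}$, and let $e_{jl}$ be the vector $e_j$ of the $l$-th summand. Property (a) follows from the form of the inner product and from (15). With $\sigma_l=|\nu_l|^{1/2}t_l^{1/4}$, define

$$
x^*=\sum_l\sigma_lw_{t_l},\qquad a_j=\sum_l\frac{\nu_l}{\sigma_l}e_{jl}.
$$

Then $\langle a_j,x^*\rangle=1$. With $\Lambda=\sum|\nu_l|t_l^{-1/2}\le4m^2\sqrt K$, we have $\|x^*\|^2\le\Lambda$ and $\|a_j\|^2\le\frac54\Lambda$. This proves (b).

The projections act on each summand separately. For $j\notin J_s$, (16) gives

$$
|\langle a_j,d\rangle|=\Big|\sum_l\nu_lR(t_l)\Big|\le2m\sum_{k\ge m}2^{-k}=\eta.
$$

For $j\in J_s$, the last projection does not change the inner product with $a_j$. Induction on $s$ completes (c). $\square$

For the maximum of $M$ listed convex functions, the number of calls is known to be $M\varepsilon^{-2/3}+\varepsilon^{-2}$ up to logarithms [11, 12]. That lower bound does not carry over to probes, since about $M\ln M$ uniform probes collect the entire list. We know of no earlier dimension-free lower estimate of the orders in (4) that holds for all methods under (2). Random rotation is a standard device for oracle lower bounds; see [11, 13]. The cancellation in Lemma 3 is Richardson extrapolation. Stage 2 below adapts the exact recovery condition for $\ell_1$-penalties [14].

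**Theorem 2.** *Let $\varepsilon$ be small, and let*

$$
N=\lfloor c\,\varepsilon^{-(\alpha+2)}\rfloor\quad(\alpha>1),\qquad N=\lfloor c\,\varepsilon^{-3\alpha}\ln^{-7\alpha}(1/\varepsilon)\rfloor\quad(\alpha\le1).
$$

*For every $Q$ there is a dimension $n$, polynomial in $Q$ and $1/\varepsilon$, with the following property. Every method with at most $N$ probes and $Q$ calls finds an $\varepsilon$-solution with probability less than $1/3$ on some problem (1), (2) on the unit ball of $E^n$. This holds even if calls return whole subdifferentials.*

*Proof.* We build a configuration, make its functions insensitive to small components outside the disclosed subspace, and rotate it at random.

*Stage 1. The configuration.* The stated $N$ is at least $\Delta^{-\alpha}$. For each $i\le I$, apply Lemma 3 with

$$
m_i=10i,\qquad K_i=\lceil20i^2Np_i\rceil,\qquad M_i=\lceil K_i/\eta_i\rceil.
$$

Then $4m_i2^{-m_i}\le\eta_i$, and $K_i\le30i^2Np_i$ by (11). Rescale the resulting vectors $a_{ij}$ and $x_i^*$ by reciprocal factors so that $\|a_{ij}\|^2=\eta_i/\Delta^2$.

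Let $E$ be the orthogonal sum of these $I$ spaces, and let $x^*=\sum_ix_i^*$. By Lemma 3(b),

$$
\|x^*\|^2\le\sum_i25m_i^4K_i\frac{\Delta^2}{\eta_i}\le CN\Delta^{\alpha+2}\sum_{i\le I}i^62^{(1-\alpha)i}.
$$

For $\alpha>1$ the last sum is bounded. For $\alpha\le1$, (11) bounds the whole right side by $C\Delta^3N^{1/\alpha}\ln^7(1/\varepsilon)$. In both cases $\|x^*\|\le1$ if $c$ is small enough.

Call $P=\bigoplus_iP_{J_i}$ *admissible* if $|J_i|\le K_i$ for all $i$. Let $D$ be the closed convex hull of the images of $x^*$ under all nonempty products of admissible projections. These images lie in the unit ball. Lemma 3(c) and $K_i/M_i\le\eta_i$ give (12). We have thus obtained a configuration for which

$$
PZ\subset D\subset Z\quad\text{for every admissible }P.\tag{17}
$$

*Stage 2. The functions.* Put $\zeta=\omega/\sqrt{\dim E}$, let $f_y^\circ$ be the convex conjugate of $f_y$, and define

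$$
\tilde f_y(x)=\max_{g\in E}\big\{\langle g,x\rangle-f_y^\circ(g)-\zeta\|g\|_1\big\}.\tag{18}
$$

The conjugate is finite only for $\|g\|\le1$, where $\zeta\|g\|_1\le\omega$. So these functions satisfy the hypotheses of Lemma 2, and we use the probes described there. The set of maximizers in (18) is $\partial\tilde f_y(x)$.

Let $P=\bigoplus P_{J_i}$ be admissible, with range $L$. Let $y=0$, or $y=(i,j)$ with $j\in J_i$. We claim that

$$
\|x-Px\|\le\zeta/4\ \Longrightarrow\ \tilde f_y(x)=\tilde f_y(Px),\quad\partial\tilde f_y(x)=\partial\tilde f_y(Px)\subset L.\tag{19}
$$

The map $P$ does not increase distances and sends $Z$ into itself. It also preserves $\ell_{ij}$ for $j\in J_i$, because $a_{ij}\in L$. Hence $f_y\circ P\le f_y$, and therefore $f_y^\circ(Pg)\le f_y^\circ(g)$ for all $g$.

Write $g=g'+g''$, where $g'$ uses the basis vectors spanning $L$ and $g''$ uses the others. By Lemma 3(a),

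$$
\|Pg\|_1\le\|g\|_1-\tfrac34\|g''\|_1,\qquad\langle g-Pg,x\rangle=\langle g'',x-Px\rangle\le\tfrac\zeta2\|g''\|_1.
$$

Replacing $g$ by $Pg$ thus increases the expression in (18) by at least $\frac\zeta4\|g''\|_1$. So all maximizers, at $x$ and at $Px$, lie in $L$. On $L$ the two maximization problems coincide, which proves (19).

Next let $\bar u$ be the projection of $Px$ on $Z$. The point $P\bar u\in D$ is no farther from $Px$ than $\bar u$ is, so $\bar u=P\bar u\in D$. Lemma 2(b) applies to $Px$ with $\beta=0$. Since $\zeta/4<\Delta/100$,

$$
\|x-Px\|\le\zeta/4\ \Longrightarrow\ F(x)>\varepsilon.\tag{20}
$$

*Stage 3. Random rotation.* Let $U:E\to E^n$ be a uniformly random linear isometric embedding, and use the functions $\tilde f_y(U^{\mathsf T}x)$ and $F(U^{\mathsf T}x)$. The resulting problem satisfies (2) and has optimal value at most zero.

Generate the labels of all $N$ probes in advance. By Markov's inequality, with probability at least

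$$
1-\frac1{20}-\sum_i\frac1{20i^2}>0.86
$$

no probe gives $F$, and for every $i$ at most $K_i$ probes have first index $i$. Fix such labels and the internal randomness of the method. Both are independent of $U$. The drawn indices define an admissible projection $P$ with range $L$.

Consider the auxiliary run in which a call at $x$ is answered by $\tilde f_y(PU^{\mathsf T}x)$ and $U\partial\tilde f_y(PU^{\mathsf T}x)$. By (19), this run depends on $U$ only through $U|_L$. Given $U|_L$, the image of $L^\perp$ is a uniformly random subspace of $(UL)^\perp$. Every queried point, and the output, has norm at most 2. For each such point $x$,

$$
\mathsf E\|U^{\mathsf T}x-PU^{\mathsf T}x\|^2\le\frac{4\dim E}{n-\dim E}.
$$

Take $n=\dim E+\lceil640(Q+1)\zeta^{-2}\dim E\rceil$, which is polynomial in $Q$ and $1/\varepsilon$. With probability at least $0.9$, all these norms are at most $\zeta/4$. By (19) the true run then coincides with the auxiliary one, and by (20) its output is not an $\varepsilon$-solution.

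The probability of success, averaged over $U$, is less than $0.24$. The same bound therefore holds for some fixed $U$. $\square$

Theorem 2 uses the fact that functions are examined through calls. For $\alpha>2$ the obstruction is purely statistical.

**Theorem 3.** *Let $\alpha>2$, let $\varepsilon$ be small, and let $N=\lfloor c\,\varepsilon^{-(\alpha+2)}\rfloor$. There is a dimension $n$ in which every randomized rule that receives $N$ sampled functions $f(\cdot,\xi)$ in full finds an $\varepsilon$-solution with probability less than $1/3$ on some problem (1), (2) on the unit ball.*

*Proof.* Put

$$
k=\lceil\Delta^{-2}\rceil,\qquad M_i=\Big\lfloor\frac{\eta_i}{2i^2\Delta^2}\Big\rfloor,\qquad s_i=\Big\lceil\frac k{\eta_iM_i}\Big\rceil.
$$

By (11), $2^I\le C\Delta^{-2/\alpha}$. Hence $M_i\ge1$ and $s_i\le Ci^24^i$ for $i\le I$.

Take a prime $q\ge\max\{10,M_1\}$ and a uniformly random word $\theta\in\mathbb F_q^k$. For each $i$ we encode $\theta$ by a Reed–Solomon code [15]. Cut it into $\lceil k/s_i\rceil$ blocks of length $s_i$, padding with zeros, and regard the blocks as coefficients of a polynomial over $\mathbb F_{q^{s_i}}$. Let $\theta_{ij}$, $j\le M_i$, be its values at $M_i$ fixed distinct points. Two different words agree in fewer than $k/s_i\le\eta_iM_i$ of these values.

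With orthonormal vectors $e_{i,j,\sigma}$, $\sigma\in\mathbb F_{q^{s_i}}$, put

$$
x_\theta=\sum_{i,j}\frac\Delta{\sqrt{\eta_i}}\,e_{i,j,\theta_{ij}},\qquad a_{ij}=\frac{\sqrt{\eta_i}}\Delta\,e_{i,j,\theta_{ij}}.
$$

Then $\|x_\theta\|^2\le\sum1/(2i^2)<1$. Taking $x^*=x_\theta$ and $D=\operatorname{conv}\{x_{\theta'}:\theta'\ne\theta\}$ gives a configuration. Apply Lemma 2 with $\tilde f_y=f_y$.

The set $Z$ does not depend on $\theta$. Thus $f_0$ discloses nothing, and $f_{ij}$ depends on $\theta$ only through $\theta_{ij}$, which consists of $s_i$ symbols of $\mathbb F_q$. The expected number of symbols disclosed in this way is

$$
N\sum_ip_is_i\le CN\Delta^\alpha\sum_ii^22^{(2-\alpha)i}\le k/10
$$

for small $c$. With probability at least $0.85$, no probe gives $F$ and at most $k-1$ symbols are disclosed. Fix such labels and the randomness of the rule. The rule then has at most $q^{k-1}$ possible outputs.

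For each output, fix a representation of its projection on $Z$ as a convex combination of the points $x_{\theta'}$. By Lemma 2(b), the output can be an $\varepsilon$-solution only for a word of weight greater than $1/2$, hence for at most one word. The probability of success is at most $0.15+1/q<1/3$. $\square$

**Remark 2.** For $\alpha>1$ and problems without the constraint, Method A is optimal up to a constant factor, although it keeps one record and makes two calls per probe. With the constraint, Remark 1 shows that the method of [1] is optimal up to a logarithm. For $\alpha<1$, Method B uses fewer probes than the product $\varepsilon^{-\alpha}\cdot\varepsilon^{-2}$. We do not claim that it uses fewer calls.

**Remark 3.** The lower estimates concern the class defined by (2). Further structure, such as Lipschitz dependence on a low-dimensional $y$, can reduce the number of probes. Two questions are not settled here: whether a logarithmic factor is needed in (4) for $\alpha\le1$, and what the order is for $\alpha\le2$ when the sampled functions are disclosed in full.
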